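\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newenvironment{alg}[1]{\par\medskip\hrule\smallskip\noindent\textbf{#1}\par\smallskip\hrule\smallskip}{\par\smallskip\hrule\medskip}

\title{Geometric Median with Doubly Logarithmic Dependence on Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A geometric median of $n$ points in $\R^d$ minimizes the sum of the Euclidean distances to them. Cohen, Lee, Miller, Pachocki and Sidford showed that a $(1+\epsilon)$-approximation can be found, with constant probability, in $O(nd\log^3\frac n\epsilon)$ arithmetic operations.

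We give an algorithm that always returns a $(1+\epsilon)$-approximation and performs an expected $O(nd(\log\log\frac n\epsilon)^3)$ operations on integers of $O(\log\frac{nd}\epsilon)$ bits. Its bit complexity is therefore $nd\log\frac{nd}\epsilon$ times a doubly logarithmic factor. At high accuracy this is optimal up to that factor, since $\Omega(nd\log\frac1\epsilon)$ input bits must be read. With exact real arithmetic and no rounding instruction, a variant uses $O(nd\sqrt{\log(n/\epsilon)}\,(\log\log\frac n\epsilon)^3)$ expected operations. Both bounds rest on two facts about the gradient of a smoothed objective. Recursive uniform sampling brings its norm down to an absolute constant, and from any such point a doubly logarithmic number of well-conditioned linear systems finishes the job.
\end{abstract}

\section{Introduction}

In the \emph{geometric median} or Fermat--Weber problem, the input is a list of points $a_1,\dots,a_n\in\R^d$ and the task is to find
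\[
x_*\in\arg\min_{x\in\R^d}f(x)\quad\text{where}\quad f(x)=\sum_{i\in[n]}\norm{x-a_i}_2 .
\]
It is a basic primitive in facility location, clustering and robust estimation. A point $x$ is a \emph{$(1+\epsilon)$-approximation} if $f(x)\le(1+\epsilon)f(x_*)$. The main theorem of Cohen, Lee, Miller, Pachocki and Sidford \cite{CLMPS} finds one with constant probability in $O(nd\log^3\frac n\epsilon)$ arithmetic operations. To our knowledge this is still the best published bound at high accuracy (see Table~\ref{tab}).

That bound is nearly linear in $nd$, but not in the number of digits requested. If its operations are carried out on numbers of $\log\frac1\epsilon$ bits, its bit cost grows with the fourth power of the number of digits. Even a method that halved the error in each full-precision pass over the data would have quadratic bit cost.

We show that the dependence can be made nearly linear. Our algorithm performs an expected
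\[
O\Big(nd\,\big(\log\log\tfrac n\epsilon\big)^3\Big)
\]
operations on words of $w=\Theta(\log\frac{nd}\epsilon)$ bits, roughly the length of one coordinate of the answer, and its output is always correct (Theorem~\ref{thm:main}). This amounts to $O(nd\,w\log^4w)$ bit operations. For $\epsilon\le(100nd)^{-4}$ and $d\ge 2$, every algorithm must read $\Omega(ndw)$ bits (Theorem~\ref{thm:lower}), so only the factor $\log^4w$ is left to remove. The points may be repeated, collinear, or clustered at many scales.

This algorithm uses integer division to store several short numbers in one word. For a comparison with \cite{CLMPS} that does not depend on such an instruction, we also consider exact real arithmetic without rounding. There we lower the exponent of $\log\frac n\epsilon$ from $3$ to $\frac12+o(1)$ (Theorem~\ref{thm:real}).

Our constants are very large, and we make no claim of practical speed. We treat dense, unweighted inputs, as the main theorem of \cite{CLMPS} does, and do not address the sparse and weighted extensions given there.

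\subsection{Previous Work}

The classical method is Weiszfeld's iteration; see \cite{BS} for its history and sublinear convergence rates. Xue and Ye \cite{XY} obtained logarithmic dependence on $1/\epsilon$ with an interior point method, at a cost superlinear in $nd$. Cohen et al.\ \cite{CLMPS} made the cost nearly linear in $nd$, and recent papers continue to quote their bound \cite{BRSS,KLTY}. They also gave an $O(d\epsilon^{-2})$ algorithm, which is faster than ours when $\epsilon\ge n^{-1/2}$. Coresets from uniform sampling \cite{CKP} likewise have size polynomial in $1/\epsilon$.

Newton-type methods for the problem go back at least to Overton \cite{Ove}. G\"orner and Kanzow \cite{GK} prove global and locally quadratic convergence for a suitably initialized Newton method. These are asymptotic guarantees, and forming the Hessian directly takes $nd^2$ operations per step.

\begin{table}[ht]
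\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Year}&\textbf{Authors}&\textbf{Cost}&\textbf{Unit of cost}\\\hline\hline
1997&Xue and Ye \cite{XY}&$\widetilde O((d^3+d^2n)\sqrt n\log\frac1\epsilon)$&Real operation\\\hline
2016&Cohen et al.\ \cite{CLMPS}&$O(d\epsilon^{-2})$&Real operation\\\hline
2016&Cohen et al.\ \cite{CLMPS}&$O(ndL^3)$&Real operation\\\hline
--&\textbf{This paper}&$O(nd\sqrt L\log^3L)$&Real operation\\\hline
--&\textbf{This paper}&$O(nd\log^3L)$&Operation on $O(w)$ bits\\\hline
--&\textbf{This paper}&$O(nd\,w\log^4w)$&Bit operation\\\hline
\end{tabular}
\caption{\label{tab}Selected bounds, with $L=\Theta(\log\frac n\epsilon)$ and $w=\Theta(\log\frac{nd}\epsilon)$.}
\end{table}

We borrow several ideas. From \cite{CLMPS} we take the observation that the Hessian is well conditioned except in one \emph{bad direction}, and the strategy of searching along that direction while minimizing over the others. Our smoothing is the hyperboloid approximation \cite{EWW}, and our subproblems are smoothed geometric quantiles \cite{Cha,Kol}. Bisecting on a logarithmic scale before a quadratically convergent phase appears in \cite{Ye}. Correcting a sampled objective by the full gradient is the idea of \cite{JZ,SSZ}, and our recursion is in the spirit of \cite{FR,Cla}. Our linear solver combines known techniques: divide-and-conquer refinement as in relaxed lifting \cite{BL}, binary segmentation \cite{Pan}, and row-norm sampling \cite{DKM}. The new ingredients are the global analysis in terms of the gradient norm, chiefly Lemmas~\ref{lem:anchor} and~\ref{lem:sample}, and the algorithm built on it.

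\subsection{Overview of the $O(nd(\log\log\frac n\epsilon)^3)$ Time Algorithm}

\subsubsection*{Difficulties}
A doubly logarithmic bound calls for Newton's method, and three things stand in the way. First, its quadratic model is reliable only within a fraction of the distance to the nearest input point, and that distance can range over $\log\frac1\epsilon$ scales. Second, nested clusters can hide the solution behind $\log n$ binary decisions, and we cannot afford a pass for each. Third, a standard iterative solver needs about $\log\frac1\epsilon$ passes for a single Newton system.

\subsubsection*{Measuring Progress by the Gradient}
Let $G$ be the gradient of a slightly smoothed objective. We solve equations $G(x)=c$ and measure progress by the \emph{residual} $\norm{G(x)-c}$, which has no length scale. If $G(x)$ and $G(y)$ are close, then the directions in which $x$ and $y$ see the input points are close in total squared distance, however far apart $x$ and $y$ are.

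Suppose the residual at $z$ is below a small absolute constant. Then every input point is seen in nearly the same direction from $z$ and from the solution. We deduce that the solution lies near one of three known lines through $z$, and that one of two known input points is an approximate nearest neighbor of the solution. A binary search over scales then reaches the region of quadratic convergence.

Now suppose the residual $\gamma$ is large. The same inequality shows that a uniform sample predicts the change in $G$ between $z$ and the solution with variance $O(\gamma)$, regardless of $n$. We also need an approximate solution for the sample to be good for the whole set, although it depends on the sample. To obtain this we add one coordinate and move the target $c$ out of the hyperplane containing the data. No single point can then dominate the Hessian, and it is enough to control the sampling error along one curve.

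\subsubsection*{Building an Algorithm}
To lower the residual from $\gamma$ to $\gamma^{5/8}$ we make at most four recursive calls in expectation, each on at most an eighth of the points. The work thus decreases geometrically with depth. At constant residual we make $O(\log\log\frac n\epsilon)$ probes along the bad direction. Each probe takes $O(\log\log\frac n\epsilon)$ Newton steps in the orthogonal hyperplane. Each Newton system is solved by a recursion on precision with $O(\log\log\frac n\epsilon)$ levels. Halving the precision doubles the number of matrix-vector products, but it also doubles the number of entries that fit in a word, so each level costs $O(nd)$.

\subsection{Paper Organization}
Section~\ref{sec:notation} fixes notation and the machine model. Section~\ref{sec:structure} states the structural lemmas, and Section~\ref{sec:alg} presents the algorithm and the theorems. Their proofs are in Appendices~\ref{app:structure} and~\ref{app:alg}. Appendix~\ref{app:real} treats real arithmetic, and Appendix~\ref{app:lower} proves the lower bound.

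\section{Notation}\label{sec:notation}

\subsection{General Notation}
Matrices are bold, $\norm\cdot$ is the Euclidean or operator norm, and $\norm\cdot_F$ is the Frobenius norm. Logarithms are in base two, and inside $O(\cdot)$ they are read as at least $1$. We fix absolute constants in this order: a small power of two $\eta$, a large $m_0$, and a large $\gamma_0$. We put $\beta=\eta^4$ and $p=1/16$. The constant hidden in $O(\eta)$ does not depend on $\eta$.

\subsection{Problem Notation}
Let $\epsilon\in(0,1)$. Repeating every point a constant number of times, we assume $n\ge m_0$. Set
\[
L=\lceil\log(16n/\epsilon)\rceil,\qquad\delta=2^{-L},\qquad w=L+\lceil\log(d+1)\rceil .
\]
Thus $L$ is at least a large constant. If all the points coincide we return that point. Otherwise we translate and scale so that $a_1=0$ and $\frac14\le\max_i\norm{a_i}\le1$, which gives $f(x_*)\ge\frac14$. We append a zero coordinate to each $a_i$ and work in $\R^{d+1}$. The new unit coordinate vector is $e$.

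\subsection{Smoothed Objective Notation}
Define
\[
r_i(x)=\sqrt{\norm{x-a_i}^2+\delta^2},\qquad u_i(x)=\frac{x-a_i}{r_i(x)},\qquad\hat u_i(x)=\frac{(x-a_i,\delta)}{r_i(x)} .
\]
Here $\hat u_i$ is a unit vector in $\R^{d+2}$. When vectors of $\R^{d+1}$ are compared with it, they are padded with a zero. For a nonempty $S\subseteq[n]$ of size $m$, let
\[
F_S=\sum_{i\in S}r_i,\quad G_S=\nabla F_S=\sum_{i\in S}u_i,\quad W_S=\sum_{i\in S}\frac1{r_i},\quad\rho_S=\min_{i\in S}r_i,\quad\Lambda_S=W_S\rho_S .
\]
We drop $S$ when it is clear. With $\omega_i=1/(r_iW)$, which sum to one,
\[
\nabla^2F=W(\mi-\ma),\qquad\ma=\sum_{i\in S}\omega_iu_iu_i^\top\succeq0,\qquad\operatorname{tr}\ma\le1 .
\]
For a unit vector $v$ we write $\mP=\mi-vv^\top$ and $\kappa_v(x)=1-\norm{\mP\ma(x)\mP}$. On $v^\perp$ the Hessian has condition number at most $1/\kappa_v$. By the trace bound, $\kappa_v(x)\ge\frac12$ if $v$ is a top eigenvector of $\ma(x)$.

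\subsection{Model of Computation}
Except in Theorem~\ref{thm:real}, we use a random access machine with words of $O(w)$ bits. Its operations are comparison, addition, subtraction, multiplication, shift, integer division, integer square root, and drawing a random word. Each takes $O(w\log w)$ bit operations \cite{HH,BZ}. Input coordinates are fixed-point numbers that fit in a word. Longer inputs are first translated, scaled by a power of two, and truncated, moving each normalized point by at most $\delta$. The extra cost is linear in their length.

Stored vectors have $Cw$ fractional bits per coordinate, for a large constant $C$. We evaluate the functions above only at points of norm $O(1)$. There they are $2^{O(L)}$-Lipschitz and all denominators are at least $2^{-O(L)}$. So in $O(md)$ operations we can compute $G$, $W$, and all $u_i$ and $\sqrt{\omega_i}$ to error $\delta^{25}$. Formulas and numerical tests in the algorithms are evaluated to this accuracy, and the thresholds leave room for it.

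\section{Properties of the Gradient Map}\label{sec:structure}

This section describes what the value of $G$ says about the location of a point. We begin with elementary facts.

\begin{lemma}\label{lem:basic}
Let $x,y\in\R^{d+1}$ and $h=y-x$.
\begin{enumerate}
\item[(a)] $|r_i(y)-r_i(x)|\le\norm h\le r_i(x)+r_i(y)$ and $\norm{G(y)-G(x)}\le2W(x)\norm h$.
\item[(b)] If $\theta=\norm h/\rho(x)\le\frac12$, then $W(y)=(1+O(\theta))W(x)$ and $\norm{\ma(y)-\ma(x)}=O(\theta)$.
\item[(c)] $\ip e{G(x)}=W(x)\ip ex$ and $\Lambda(x)\ge\max\{1,|\ip e{G(x)}|\}$.
\item[(d)] $G$ is a diffeomorphism onto the open ball of radius $m$. If $\norm{G(x)}\le0.9m$, then $\norm x\le28$.
\item[(e)] $\nabla^2F(x)\preceq\delta^{-2}\mi$, and $\nabla^2F(x)\succeq\delta^3\mi$ if $\norm x\le40$.
\end{enumerate}
\end{lemma}

\subsection{How Much Do the Directions Change?}
The next inequality involves neither the number of points nor any distance.

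\begin{lemma}\label{lem:dir}
For all $x,y$ we have $\sum_{i\in S}\norm{\hat u_i(y)-\hat u_i(x)}^2\le2\norm{G(y)-G(x)}$.
\end{lemma}

\subsection{How Much Does the Hessian Change?}
Two points with similar gradients can be far apart only along the bad direction. The scale $W$ of the Hessian may differ greatly between them, but its shape $\ma$ may not.

\begin{lemma}\label{lem:shape}
Let $h=y-x\ne0$ and $\bar h=h/\norm h$.
\begin{enumerate}
\item[(a)] If $h\perp v$, $\kappa_v(x)\ge\kappa$ and $\norm{\mP(G(y)-G(x))}\le\tau<\kappa\Lambda(x)/4$, then $\norm h\le4\tau/(\kappa W(x))$.
\item[(b)] If $\norm{G(y)-G(x)}\le\zeta\min\{\Lambda(x),\Lambda(y)\}$ with $0<\zeta\le\frac14$, then $\norm{\ma(y)-\ma(x)}=O(\zeta^{1/4})$. If also $\norm h\ge\sqrt\zeta\,\rho(x)$, then $\norm{\ma(x)-\bar h\bar h^\top}=O(\zeta^{1/4})$.
\end{enumerate}
\end{lemma}

\subsection{Where is the Solution?}
Fix a point $z$ and a unit vector $v$. Split $S$ in two according to whether $\ip v{a_i-z}\ge0$. In each nonempty part choose an index that minimizes $r_i(z)$, and call it an \emph{anchor}. The \emph{guides} are $v$ itself and the vectors $u_j(z)/\ip v{u_j(z)}$ for anchors $j$ with $|\ip v{u_j(z)}|\ge\frac14$. There are at most three guides $v'$, and each has $\ip v{v'}=1$ and $\norm{v'}\le4$.

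\begin{lemma}[Two Anchors Suffice]\label{lem:anchor}
Suppose that $\kappa_v(z)\ge\frac18$ and $\norm{G(x)-G(z)}\le66\beta$, and let $s=\ip v{x-z}$. Then $\kappa_v(x)\ge\frac19$, some anchor $j$ has $r_j(x)\le5\rho(x)$, and some guide $v'$ has $\norm{x-(z+sv')}=O(\eta)\rho(x)$.
\end{lemma}

\subsection{What Does a Sample Reveal?}
When the target has a large last coordinate, every approximate solution for a uniform sample is an approximate solution for the whole set. No factor depending on $n$, $d$ or $\epsilon$ is lost.

\begin{lemma}[Sampling]\label{lem:sample}
Let $g\le m$ be at least a sufficiently large absolute constant, and suppose
\[
\norm{\bar c}\le0.8m,\qquad\norm{G_S(z)-\bar c}\le2g,\qquad|\ip e{\bar c}|\ge\tfrac13g^{3/4}.
\]
Put each element of $S$ in $T$ independently with probability $p$, and let $c'=G_T(z)+p(\bar c-G_S(z))$. With probability at least $\frac34$, every $x$ with $\norm{G_T(x)-c'}\le2g^{5/8}$ satisfies $\norm{G_S(x)-\bar c}=O(g^{5/8})$.
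\end{lemma}

\section{Geometric Median in Nearly Linear Bit Complexity}\label{sec:alg}

The algorithm starts at the coordinate-wise median, where the residual is at most $\frac34n$. Each iteration raises the bound on the residual to the power $\frac58$. Once the bound is constant, one more call brings it down to $\delta$.

\begin{alg}{Algorithm 1: $\mathtt{Median}(\epsilon)$}
\begin{enumerate}
\item Let $z$ be a coordinate-wise median of the $a_i$, and let $\gamma=\frac34n$.
\item While $\gamma>\gamma_0$, set $z\leftarrow\mathtt{Reduce}([n],0,z,\gamma)$ and then $\gamma\leftarrow\lceil\gamma^{5/8}\rceil$.
\item Output the first $d$ coordinates of $\mathtt{Reduce}([n],0,z,\gamma)$.
\end{enumerate}
\end{alg}

We describe the subroutines from the bottom up.

\subsection{Solving the Newton Systems}

\begin{lemma}\label{lem:linear}
Let $\mU\in\R^{N\times k}$ and $b\in\R^k$ be given in fixed point, with $\log(Nk)=O(w)$, $\norm\mU_F\le2$, $\norm\mU^2\le0.95$ and $\norm b\le1$. In $O(Nk\log L)$ operations we can compute a vector that, with probability at least $1-1/L$, is within $\delta^{19}$ of $(\mi-\mU^\top\mU)^{-1}b$.
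\end{lemma}

We apply this to the matrix with rows $\sqrt{\omega_i}(\mP u_i)^\top$, for which $\mU^\top\mU=\mP\ma\mP$.

\subsection{Line Searching}
Here we solve $G(x)=c$ from a point $z$ of residual at most $\beta$. For a unit vector $v$, let $x(s)$ minimize $F(x)-\ip cx$ on the hyperplane $\ip v{x-z}=s$, and let $\psi(s)$ be the minimum value. The following procedure tries to compute $x(s)$ and $\psi'(s)$.

\begin{alg}{Algorithm 2: $\mathtt{Probe}(s)$}
\begin{enumerate}
\item For each guide $v'$, start at $y=z+sv'$ and use Lemma~\ref{lem:linear} to take $\Theta(\log L)$ steps
\[
y\leftarrow y-(\mi-\mP\ma(y)\mP)^{-1}\mP(G(y)-c)/W(y).
\]
Abandon the run if $\norm y>35$, or if the solver overflows or exceeds its time bound.
\item If some run ends with $\norm{\mP(G(y)-c)}\le\delta^{14}$, return the point $y$ and the slope $\ip v{G(y)-c}$. Otherwise fail.
\end{enumerate}
\end{alg}

A probe may fail far from the solution. We show that it succeeds everywhere between $0$ and the minimizer of $\psi$, so a failure also tells us which way to go. Call $s$ \emph{high} if $\mathtt{Probe}(s)$ returns a nonnegative slope, or if it fails and $s>0$. Otherwise call $s$ \emph{low}.

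\begin{alg}{Algorithm 3: $\mathtt{LocalSolve}(S,c,z)$}
\begin{enumerate}
\item Draw $i\in S$ with probability $\omega_i(z)$. Let $v$ be the unit vector along $z-a_i$, or $v=e$ if $z=a_i$. Find the anchors and guides.
\item For each anchor $j$, let $\alpha_j=\ip v{a_j-z}$. Binary search the grid $\{\alpha_j\}\cup\{\alpha_j\pm2^k\delta:0\le k\le L+6\}$ for a low point followed by a high point, treating the first grid point as low and the last as high. Bisect the resulting interval $\log(64/\eta)$ more times by the same rule.
\item Take the shortest of the intervals found. Let $s_0$ be its midpoint and $\lambda_0$ be half its length plus $\delta^4$. Put $\lambda_k=\max\{\delta^4,2^{1-2^k}\lambda_0\}$.
\item For $k=0,1,\dots$ while $\lambda_k>\delta^4$: probe at $s_k\pm\lambda_k$, interpolate the two slopes linearly, and let $s_{k+1}$ be the zero of the interpolant.
\item Probe at the last $s_k$, and round the returned point to a stored vector $x$. Output $x$ if $\norm{G(x)-c}\le\delta/2$. Otherwise, or if a probe or calculation in steps 4--5 failed, start again.
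\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:local}
Let $m\ge m_0$, $\norm c\le0.85m$ and $\norm{G(z)-c}\le\beta$. Then $\mathtt{LocalSolve}(S,c,z)$ outputs $x$ with $\norm{G(x)-c}\le\delta$. In expectation it makes $O(\log^2L)$ calls to the linear solver and performs $O(md\log^2L)$ other operations, for a total of $O(md\log^3L)$.
\end{lemma}

\subsection{Reducing a Large Residual}
Call $(S,c,z,\gamma)$ \emph{admissible} if
\[
m\ge m_0,\qquad\gamma\ge2,\qquad\norm{G_S(z)-c}\le\gamma,\qquad\norm c+\gamma\le\tfrac34m+m^{7/8}.
\]
The last condition keeps the targets well inside the range of $G_S$ at every depth of the recursion.

\begin{alg}{Algorithm 4: $\mathtt{Reduce}(S,c,z,\gamma)$}
\begin{enumerate}
\item If $\gamma\le\gamma_0$, move the target along the segment from $G_S(z)$ to $c$ in $O(1)$ steps of length at most $\beta/2$. Update $z$ by $\mathtt{LocalSolve}$ after each step, and return the final $z$.
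\item Otherwise, first for $g=\gamma$ and then for $g=\gamma^{3/4}$, do the following. Let $\bar c=c\pm\frac12g^{3/4}e$, with the sign of $\ip ec$ (plus if it is zero). Repeat this trial until it is accepted.
\begin{enumerate}
\item Put each element of $S$ in $T$ independently with probability $p$. Reject if $\big||T|-pm\big|$ or $\norm{G_T(z)-pG_S(z)}$ exceeds $2\sqrt m$.
\item Let $c'=G_T(z)+p(\bar c-G_S(z))$, $\gamma'=p(g+g^{3/4})$ and $x=\mathtt{Reduce}(T,c',z,\gamma')$.
\item If $\norm{G_S(x)-c}\le\frac34g^{3/4}$, accept and set $z\leftarrow x$.
\end{enumerate}
\item Return $z$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:reduce}
On an admissible input, $\mathtt{Reduce}$ returns a point of residual at most $\gamma^{5/8}$, and at most $\delta$ if $\gamma\le\gamma_0$. Its expected number of operations is $O(md(1+\log^3L/\log\gamma))$.
\end{lemma}

\subsection{Putting It All Together}

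\begin{theorem}\label{thm:main}
Algorithm 1 always outputs a $(1+\epsilon)$-approximate geometric median. It performs an expected $O(nd(\log\log\frac n\epsilon)^3)$ operations on words of $O(\log\frac{nd}\epsilon)$ bits, and hence an expected $O(nd\log\frac{nd}\epsilon\,(\log\log\frac{nd}\epsilon)^4)$ bit operations.
\end{theorem}

The next theorem dispenses with rounding, and the last shows that the bit bound is nearly tight.

\begin{theorem}\label{thm:real}
On a real RAM with $+,-,\times,\div,\sqrt{\ }$, comparisons and uniform random numbers, but no floor function, a $(1+\epsilon)$-approximate geometric median can be computed in an expected $O(nd\sqrt{\log(n/\epsilon)}\,(\log\log\frac n\epsilon)^3)$ operations. The output is always correct.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, let $n$ be a multiple of $4$, and let $\epsilon\le(100n)^{-4}$. Suppose the coordinates are given in binary with $\lceil\log\frac1\epsilon\rceil$ fractional bits. Any algorithm that finds a $(1+\epsilon)$-approximation with probability at least $\frac23$ on every input reads an expected $\Omega(nd\log\frac1\epsilon)$ bits on some input.
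\end{theorem}

\appendix

\section{Properties of the Gradient Map (Proofs)}\label{app:structure}

\subsection{Basic Facts}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have
\begin{equation}\label{eq:h}
h=r_i(y)\hat u_i(y)-r_i(x)\hat u_i(x).
\end{equation}
The triangle inequality gives the first part of (a). Also $r_i(x)(\hat u_i(y)-\hat u_i(x))=h-(r_i(y)-r_i(x))\hat u_i(y)$, so $\norm{\hat u_i(y)-\hat u_i(x)}\le2\norm h/r_i(x)$. Summing proves the second part. In (b), each $r_i$ changes by a factor in $[1-\theta,1+\theta]$. Hence $W$ and each $\omega_i$ change by a factor $1+O(\theta)$, while each $u_i$ moves by at most $2\theta$.

Part (c) follows from $\ip e{a_i}=0$, $W\ge1/\rho$ and $|\ip ex|\le\rho(x)$. For (e), use $\delta^2r_i^{-3}\mi\preceq\nabla^2r_i\preceq r_i^{-1}\mi$, together with $m\le1/\delta$ and, for $\norm x\le40$, $r_i^3\le42^3\le1/\delta$.

For (d), each $\norm{u_i}<1$, so $\norm G<m$. If $\norm c<m$, then $F-\ip c\cdot$ is strictly convex and coercive, so $G(x)=c$ has exactly one solution. The inverse is smooth because $\nabla^2F\succ0$. Finally, if $\norm x>28$, then $\ip{u_i(x)}{x/\norm x}\ge(\norm x-1)/(\norm x+2)>0.9$ for every $i$.
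\end{proof}

\subsection{How Much Do the Directions Change?}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
Assume $h=y-x\ne0$ and let $\Delta_i=\hat u_i(y)-\hat u_i(x)$. By \eqref{eq:h},
\[
\ip{\Delta_i}h=(r_i(x)+r_i(y))\big(1-\ip{\hat u_i(x)}{\hat u_i(y)}\big)=\frac{r_i(x)+r_i(y)}2\norm{\Delta_i}^2\ge\frac{\norm h}2\norm{\Delta_i}^2 .
\]
The left sides sum to $\ip{G(y)-G(x)}h\le\norm{G(y)-G(x)}\norm h$.
\end{proof}

\subsection{How Much Does the Hessian Change?}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Quantities without an argument are evaluated at $x$. Let $t=\min\{\norm h,\rho\}$. Then
\[
r_i(x+t\bar h)^2-(r_i+t\ip{u_i}{\bar h})^2=t^2(1-\ip{u_i}{\bar h}^2).
\]
Both numbers squared on the left lie in $[0,2r_i]$, so their difference is at least $t^2(1-\ip{u_i}{\bar h}^2)/(4r_i)$. Summing over $i$ and using convexity,
\begin{equation}\label{eq:growth}
\ip{G(y)-G(x)}{\bar h}\ge\frac{F(x+t\bar h)-F(x)}t-\ip{G(x)}{\bar h}\ge\frac{Wt}4\big(1-\bar h^\top\ma\bar h\big).
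\end{equation}
In (a) this gives $t\le4\tau/(\kappa W)<\rho$, so $t=\norm h$ and the claim follows.

For (b), suppose first that $\norm h\ge\sqrt\zeta\rho$. Then \eqref{eq:growth} gives $\bar h^\top\ma\bar h\ge1-4\sqrt\zeta$. Write $\ma$ in blocks with respect to $\bar h$ and $\bar h^\perp$. By the trace bound, the block on $\bar h^\perp$ has norm at most $4\sqrt\zeta$. Since $\ma\succeq0$, the off-diagonal block has norm at most $2\zeta^{1/4}$. This proves the second claim. If $\norm h\ge\sqrt\zeta\max\{\rho(x),\rho(y)\}$, the first claim follows by applying the second at both points. Otherwise it follows from Lemma~\ref{lem:basic}(b), applied at the point with the larger $\rho$.
\end{proof}

\subsection{Where is the Solution?}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Since $\Lambda\ge1$, Lemma~\ref{lem:shape}(b) applies with $\zeta=66\eta^4$. So $\norm{\ma(x)-\ma(z)}=O(\eta)$ and $\kappa_v(x)\ge\frac19$.

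Write $h=x-z$ and $\rho=\rho(x)$. Choose $k$ with $r_k(x)=\rho$, and let $j$ be the anchor in the same part of $S$ as $k$. Then
\begin{equation}\label{eq:anchor}
r_j(z)\le r_k(z)\le\rho+\norm h\quad\text{and}\quad r_j(x)\le\rho+2\norm h .
\end{equation}
If $\norm h\le\eta\rho$, the lemma holds with this anchor and the guide $v$. Assume from now on that $\norm h>\eta\rho$, and let $\bar h=h/\norm h$. Since $\eta\ge\sqrt\zeta$, Lemma~\ref{lem:shape}(b) shows that $\ma(x)$, and hence $\ma(z)$, is within $O(\eta)$ of $\bar h\bar h^\top$. Thus $\norm{\mP\bar h}^2\le\frac78+O(\eta)$, which gives $|\ip v{\bar h}|\ge\frac13$.

By Lemma~\ref{lem:dir}, $\norm{\hat u_i(x)-\hat u_i(z)}\le12\eta^2$ for every $i$. With \eqref{eq:h} this yields
\begin{equation}\label{eq:line}
\norm{h-(r_i(x)-r_i(z))\hat u_i(z)}\le12\eta^2r_i(x).
\end{equation}
For $i\in\{j,k\}$ we have $r_i(x)\le(2+1/\eta)\norm h$. Dividing \eqref{eq:line} by $\norm h$, we get $\norm{\hat u_i(z)-\sigma_i\bar h}=O(\eta)$, where $\sigma_i$ is the sign of $r_i(x)-r_i(z)$. In particular $|\ip v{u_i(z)}|\ge\frac14$, and this inner product has the sign of $\sigma_i\ip v{\bar h}$. Since $j$ and $k$ lie in the same part, $\sigma_j=\sigma_k$.

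If $\norm h\le2\rho$, then $r_j(x)\le5\rho$ by \eqref{eq:anchor}. Otherwise $r_k(z)\ge\norm h-\rho>r_k(x)$, so $\sigma_j=\sigma_k=-1$ and $\ip{u_j(x)}{\bar h}\le-\frac12$. As $a_j-z=h-r_j(x)u_j(x)$,
\[
\rho+\norm h\ge r_j(z)\ge\ip{a_j-z}{\bar h}\ge\norm h+r_j(x)/2 ,
\]
so $r_j(x)\le2\rho$.

Finally, $v'=u_j(z)/\ip v{u_j(z)}$ is a guide. The map $\mi-v'v^\top$ has norm at most $5$ and sends $u_j(z)$ to zero. Applying it to the first $d+1$ coordinates of \eqref{eq:line} gives $\norm{h-sv'}\le300\eta^2\rho$.
\end{proof}

\subsection{What Does a Sample Reveal?}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
In this proof $o(\cdot)$ refers to $g\to\infty$, uniformly in all other parameters. Put
\[
\tau=2g^{5/8},\qquad D=67\tau/p,\qquad M=|\ip e{\bar c}| .
\]
Then $\sqrt g=o(\tau)$, $\tau=o(M)$ and $D<0.2m$. Let $v$ be a top unit eigenvector of $\ma_S(G_S^{-1}(\bar c))$, and let
\[
x_\theta=G_S^{-1}(\bar c+\theta v)\qquad(|\theta|\le D).
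\]
This curve is continuous and does not depend on $T$. Let $\xi_i=\mathbf 1[i\in T]-p$ and
\begin{equation}\label{eq:Z}
Z_\theta=\sum_{i\in S}\xi_i\big(u_i(x_\theta)-u_i(z)\big)=G_T(x_\theta)-c'-p\theta v .
\end{equation}

\emph{Three likely events.} We claim that each of the following holds with probability $1-o(1)$:
\[
\text{(i) }\sup_\theta\norm{Z_\theta}\le\tau,\qquad\text{(ii) }|\ip e{c'-p\bar c}|\le\frac{pM}4,\qquad\text{(iii) }T\ne\emptyset\text{ and }\norm{\ma_T(x_0)-\ma_S(x_0)}\le\frac18 .
\]
The $\xi_i$ are independent, centered and bounded by $1$. For fixed vectors $y_i$, expanding the powers gives
\[
\E\Big\|\sum\xi_iy_i\Big\|^2\le\sum\norm{y_i}^2\quad\text{and}\quad\E\Big\|\sum\xi_iy_i\Big\|^4\le3\Big(\sum\norm{y_i}^2\Big)^2 .
\]
So by Lemma~\ref{lem:dir}, $\E\norm{Z_{-D}}^2\le2(2g+D)$ and $\E\norm{Z_\theta-Z_{\theta'}}^4\le12|\theta-\theta'|^2$. Divide $[-D,D]$ into $2^\ell$ equal intervals. The largest norm of an increment of $Z$ over one of them has expectation at most $(2^\ell\cdot48D^24^{-\ell})^{1/4}$. Every dyadic point is reached from $-D$ using at most one interval for each $\ell\ge0$. Summing over $\ell$ and using continuity gives $\E\sup_\theta\norm{Z_\theta}=O(\sqrt g+\sqrt D)=o(\tau)$. This proves (i).

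For (ii), note that $c'-p\bar c=\sum_i\xi_iu_i(z)$. The numbers $\ip e{u_i(z)}$ have a common sign and absolute value at most $1$. Their squares therefore sum to at most $|\ip e{G_S(z)}|\le M+2g=o(M^2)$, and Chebyshev's inequality applies.

For (iii), the weights of $S$ at $x_0$ satisfy $\omega_i\le1/\Lambda_S(x_0)\le1/M$ by Lemma~\ref{lem:basic}(c). Hence $\sum\xi_i\omega_i$ and $\norm{\sum\xi_i\omega_iu_iu_i^\top}_F$ both have second moment at most $\sum\omega_i^2\le1/M=o(1)$. The claim follows from
\[
\ma_T(x_0)=\frac{p\ma_S(x_0)+\sum\xi_i\omega_iu_iu_i^\top}{p+\sum\xi_i\omega_i}.
\]

\emph{The sample along the curve.} Assume (i)--(iii). By \eqref{eq:Z}, $|\ip e{G_T(x_\theta)}|\ge\frac34pM-O(\tau)\ge pM/2$, while $|\ip e{G_S(x_\theta)}|\le2M$. Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:weights}
\Lambda_T(x_\theta)\ge pM/2\quad\text{and}\quad W_S(x_\theta)\le(4/p)\,W_T(x_\theta).
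\end{equation}
Also $\norm{G_T(x_\theta)-G_T(x_0)}=O(\tau)=o(M)$, so Lemma~\ref{lem:shape}(b) for $T$ gives $\norm{\ma_T(x_\theta)-\ma_T(x_0)}=o(1)$. By (iii) and the choice of $v$, the set $T$ has $\kappa_v(x_\theta)\ge\frac12-\frac18-o(1)\ge\frac14$ for every $\theta$.

\emph{Approximate solutions lie near the curve.} Let $K=\{x:\norm{G_T(x)-c'}\le\tau\}$. Suppose that $x\in K$ and $\ip vx=\ip v{x_\theta}$ for some $\theta$. Then $\norm{\mP(G_T(x)-G_T(x_\theta))}\le2\tau$, and Lemma~\ref{lem:shape}(a) gives $\norm{x-x_\theta}\le32\tau/W_T(x_\theta)$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:weights},
\begin{equation}\label{eq:transfer}
\norm{G_T(x)-G_T(x_\theta)}\le64\tau\quad\text{and}\quad\norm{G_S(x)-G_S(x_\theta)}\le256\tau/p .
\end{equation}
The first inequality and \eqref{eq:Z} force $p|\theta|\le66\tau$, so $|\theta|<D$. Thus $K$ misses both hyperplanes $\ip vx=\ip v{x_{\pm D}}$.

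By strict convexity of $F_S$, the function $\theta\mapsto\ip v{x_\theta}$ is increasing. The set $K$ contains $x_0$. It is also connected, since by Lemma~\ref{lem:basic}(d) it is homeomorphic to an intersection of two balls. So $K$ lies between the two hyperplanes, and every $x\in K$ has $\ip vx=\ip v{x_\theta}$ for some $\theta$. Now \eqref{eq:transfer} gives $\norm{G_S(x)-\bar c}\le256\tau/p+D=O(g^{5/8})$.
\end{proof}

\section{Geometric Median in Nearly Linear Bit Complexity (Proofs)}\label{app:alg}

\subsection{Solving the Newton Systems}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
By the identity $(\mi-\mU^\top\mU)^{-1}=\mi+\mU^\top(\mi-\mU\mU^\top)^{-1}\mU$, we may assume $N\ge k$. Let $\mb=\mU^\top\mU$. A \emph{$q$-solver} is a procedure that, given $\norm b\le1$, returns $x$ with $\norm{b-(\mi-\mb)x}\le2^{-q}$. Since $\norm{(\mi-\mb)^{-1}}\le20$, such an $x$ has norm $O(1)$, and it suffices to construct a $20L$-solver.

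\emph{Packed products.} Let $q\ge1$ satisfy $q=\Omega(\log N)$ and $q=O(w)$, and let $\mx,\my\in\R^{N\times k}$ have entries $O(1)$. We claim that after $O(Nk)$ preprocessing, $\my^\top\mx x$ can be computed for any $\norm x=O(1)$, to error $2^{-Cq}$ for any fixed $C$, in
\begin{equation}\label{eq:packed}
O(k+Nkq/w)
\end{equation}
operations. Rounding all entries to $O(q)$ bits causes error at most $2^{-Cq}$. After scaling and separating positive and negative parts, it remains to compute eight such products exactly, with nonnegative $O(q)$-bit integer entries.

Let $R=2^{O(q)}$ be a power of two exceeding $Nk$ times the cube of the bound on these entries. Split the rows into blocks of $t=\min\{N,\lceil w/q\rceil\}$, padding the last with zeros. For each block, with rows numbered $0,\dots,t-1$, and each column $j$, store the $O(w)$-bit integers
\[
X_j=\sum_i\mx_{ij}R^i\quad\text{and}\quad Y_j=\sum_i\my_{ij}R^{t-1-i}.
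\]
Given $x$, compute $\sigma=\sum_jx_jX_j=\sum_i(\mx x)_iR^i$. No carries occur in the base-$R$ product $\sigma Y_j$. Its digit $t-1$ is therefore $\sum_i\my_{ij}(\mx x)_i$, the contribution of this block to entry $j$ of the answer. Each block costs $O(k)$ operations and there are at most $1+Nq/w$ blocks. This proves \eqref{eq:packed}.

\emph{Doubling the precision.} Given a $q$-solver, apply it to $b$ to get $x_1$. Compute $b_1\approx b-(\mi-\mb)x_1$ to error $2^{-2q}$ by a packed product. Then $\norm{b_1}\le2^{1-q}$, so we can apply the solver to $2^{q-1}b_1$ to get $x_2$. The vector $x_1+2^{1-q}x_2$ has residual at most $3\cdot2^{-2q}$, and at most $4\cdot2^{-2q}$ after rounding to $O(q)$ bits. This is a $(2q-2)$-solver.

Start from a $q_0$-solver with $q_0\ge3$ and $q_0=\Omega(\log N+L/N)$. Put $q_j=2+2^j(q_0-2)$, and double until $q_j\ge20L$. There are $O(\log L)$ levels. Level $j$ performs $O(L/q_j)$ products, so by \eqref{eq:packed} it costs $O(Lk/q_j+NkL/w)=O(Nk)$, plus $O(Nk)$ for preprocessing. The $q_0$-solver is called $O(1+L/q_0)$ times. It remains to supply one whose calls cost $O(Nk\log L)$ in total.

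\emph{Case 1: $N\log N<L$.} Take $q_0=\lceil L/N\rceil+3$. A packed product at this precision costs $O(k)$, also for $k\times k$ matrices. Let $J=\log q_0+O(1)$. Compute $\mb$ one column at a time, and then $\mb^{2^j}$ for $j<J$ by repeated squaring, in $O(k^2\log L)$ operations. A squaring at most triples the existing error and adds $2^{-Cq_0}$, so $O(q_0)$ bits suffice. Since
\[
(\mi-\mb)\prod_{j<J}(\mi+\mb^{2^j})=\mi-\mb^{2^J},
\]
applying these $J$ factors to $b$ is a $q_0$-solver. All partial products have norm $O(1)$. Each of the $O(N)$ calls costs $O(k\log L)$.

\emph{Case 2: $N\log N\ge L$ and $N\le L^8$.} Take $q_0=\lceil\log N\rceil+3=O(\log L)$. Run $O(q_0)$ steps of the contraction $x\leftarrow b+\mb x$ from $x=0$, using packed products. Over all calls this costs $O(q_0)$ times as much as one level, which is $O(Nk\log L)$.

\emph{Case 3: $N>L^8$.} Take $q_0=\lfloor\frac1{10}\log N\rfloor$. Let $\mU_i$ be row $i$, and let $\pi_i$ be $\min\{1,\sqrt N\norm{\mU_i}^2\}$ rounded up to a positive multiple of $2^{-\lceil\log N\rceil}$. Once, at the start, keep each row independently with probability $\pi_i$. Let $\widetilde\mb=\sum_{i\text{ kept}}\mU_i^\top\mU_i/\pi_i$, stored as a list of rows. The expected number of rows kept is at most $4\sqrt N+1$, and
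\[
\E\norm{\widetilde\mb-\mb}_F^2\le\sum_{i:\pi_i<1}\norm{\mU_i}^4/\pi_i\le4/\sqrt N .
\]
So, except with probability $O(N^{-1/4})\le1/L$, at most $N^{3/4}$ rows are kept and $\norm{\widetilde\mb-\mb}\le N^{-1/8}$. We give up if more rows are kept. In the good event, $O(\log N)$ steps of $x\leftarrow b+\widetilde\mb x$, without packing, leave a residual of $O(N^{-1/8})\le2^{-q_0}$ in the original system. All calls together cost $O(LkN^{3/4}\log N)=O(Nk)$.
\end{proof}

\subsection{Line Searching}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The test in step 5 guarantees that any output is correct. The grids are searched by index and never listed, and $\lambda_k=\delta^4$ for some $k=O(\log L)$. So one attempt makes $O(\log L)$ probes and $O(\log^2L)$ Newton steps. The anchors, and the test that defines the guides, are computed exactly by integer arithmetic on the coordinates of $z$ and the $a_i$. It remains to show that an attempt succeeds with constant probability.

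\emph{The direction.} Let $v_1$ be a top unit eigenvector of $\ma(z)$. If its eigenvalue is at most $\frac78$, then $\kappa_v(z)\ge\frac18$ for every $v$. Otherwise $\sum_i\omega_i(1-\ip{u_i}{v_1}^2)<\frac18$, so by Markov's inequality the indices with $\ip{u_i}{v_1}^2\ge\frac34$ have total weight at least $\frac12$. If we draw one of them, then $v^\top\ma v\ge\frac78\cdot\frac34>\frac12$ and $\norm{\mP\ma\mP}\le\operatorname{tr}\ma-v^\top\ma v<\frac12$.

Each solver call that meets the hypotheses of Lemma~\ref{lem:linear} fails with probability at most $1/L$. Hence with probability at least $\frac12-O(\log^2L/L)\ge\frac13$, we have $\kappa_v(z)\ge\frac18$ and none of these calls fails. We assume this event and prove that the attempt succeeds.

\emph{The curve $x(s)$.} By the implicit function theorem $x(s)$ is smooth. Moreover $\psi$ is strictly convex and
\[
G(x(s))=c+\psi'(s)v .
\]
Let $s^*$ minimize $\psi$, so that $x^*=x(s^*)$ solves $G(x^*)=c$, and put $\rho^*=\rho(x^*)$. Let $I_0$ be the closed interval between $0$ and $s^*$, and let $I_1=[s^*-\eta\rho^*,s^*+\eta\rho^*]$. We claim that for all $s\in I_0\cup I_1$,
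\begin{equation}\label{eq:good}
\norm{x(s)}\le29,\quad\kappa_v(x(s))\ge\tfrac1{10},\quad\norm{x(s)-(z+sv')}=O(\eta)\rho(x(s))\text{ for some guide }v'.
\end{equation}
Lemma~\ref{lem:shape}(a) gives $\norm{x(0)-z}\le32\beta/W(z)$, so $|\psi'(0)|\le65\beta$ by Lemma~\ref{lem:basic}(a). As $\psi'$ is monotone, $\norm{G(x(s))-G(z)}\le66\beta$ throughout $I_0$. Lemmas~\ref{lem:anchor} and~\ref{lem:basic}(d) now prove \eqref{eq:good} on $I_0$. They also give $\kappa_v(x^*)\ge\frac19$ and $\norm{x^*}\le28$, so $\rho^*\le30$.

For $I_1$, differentiate along the curve to get $\ip v{x'}=1$ and $\mP\nabla^2F\,x'=0$. Thus $\mP x'=(\mi-\mP\ma\mP)^{-1}\mP\ma v$ and $\norm{x'}\le1+1/\kappa_v$. Move $s$ away from $s^*$ within $I_1$. As long as $\kappa_v\ge\frac1{10}$ we have $\norm{x(s)-x^*}\le11\eta\rho^*$, and then Lemma~\ref{lem:basic}(b) gives $\kappa_v(x(s))\ge\frac19-O(\eta)>\frac1{10}$. By continuity these bounds, and $\norm{x'}\le11$, hold on all of $I_1$. This proves \eqref{eq:good} there, using the guide that works for $s^*$.

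Next we control $\psi''$ on $I_1$. We have $\psi''=\nabla^2F[x',x']$. Since $x''\perp v$ and $\nabla^2F\,x'$ is parallel to $v$, also $\psi'''=\nabla^3F[x',x',x']$. Differentiating the quadratic function $r_i^2$ three times gives $\nabla^3r_i[h,h,h]=-3\ip{u_i}h\nabla^2r_i[h,h]/r_i$. Together with Lemma~\ref{lem:basic}(e), this shows
\begin{equation}\label{eq:psi}
\psi''\ge\delta^3\quad\text{and}\quad|\psi'''|\le\frac{40}{\rho^*}\,\psi''\quad\text{on }I_1 .
\end{equation}

\emph{Probes succeed on $I_0\cup I_1$.} We represent each iterate as $y=z+sv+\mP\tilde y$ with $\tilde y$ a stored vector, so that it lies exactly in its hyperplane. Let $\rho=\rho(x(s))$ and $E=\norm{y-x(s)}$. While $E=O(\eta)\rho$, Lemma~\ref{lem:basic} gives $\kappa_v(y)\ge\frac1{11}$ and $\norm{\mP(G(y)-c)}/W(y)\le2E\le\frac12$. So Lemma~\ref{lem:linear} applies, and the step is computed to error $\delta^{18}$. Integrating the Hessian from $x(s)$ to $y$ and using Lemma~\ref{lem:basic}(b),
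\[
\big\|\mP(G(y)-c)-W(y)(\mi-\mP\ma(y)\mP)(y-x(s))\big\|=O(W(y)E^2/\rho).
\]
The next error is therefore at most $\max\{CE^2/\rho,\,2\delta^{18}\}$ for an absolute constant $C$. From the guide in \eqref{eq:good} we start with $CE/\rho\le\frac12$. After $O(\log L)$ steps $E\le2\delta^{18}$, and by Lemma~\ref{lem:basic}(e) the final test of the probe passes.

\emph{Successful probes are accurate for every $s$.} A returned point $y$ has $\norm y\le36$ and $\norm{\mP(G(y)-c)}\le2\delta^{14}$. The objective is convex, and it is $\delta^3$-strongly convex on the unit ball around $y$. Hence $\norm{y-x(s)}\le2\delta^{11}$. By Lemma~\ref{lem:basic}(e), the returned slope is within $\delta^8$ of $\psi'(s)$.

\emph{The binary searches.} We claim that $s^*\le s+\delta^4$ if $s$ is high, and $s^*\ge s-\delta^4$ if $s$ is low. If the probe fails, then $s\notin I_0$, so $s-s^*$ has the sign of $s$ and the claim holds. If it succeeds and $|s-s^*|>\delta^4$, then $|\psi'(s)|\ge\delta^7$ by \eqref{eq:psi} and monotonicity, because $\delta^4\le\eta\rho^*$. So the returned slope has the correct sign.

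For each anchor, $|s^*-\alpha_j|\le r_j(x^*)\le30$, so the labels given to the two ends of the grid also satisfy the claim. Every interval maintained in step 2 is thus within $\delta^4$ of $s^*$. The length of a grid interval is the larger of $\delta$ and its distance from $\alpha_j$, so the one found has length at most $2r_j(x^*)$. By Lemma~\ref{lem:anchor} this is at most $10\rho^*$ for one of the anchors. After the bisections, then,
\[
|s_0-s^*|\le\lambda_0\le\eta\rho^*/2 .
\]

\emph{The interpolation steps.} We show by induction that $|s_k-s^*|\le\lambda_k$. Given this for $k$, the interval $[\ell,\ell']=[s_k-\lambda_k,s_k+\lambda_k]$ contains $s^*$ and lies in $I_1$, so both probes succeed. With exact slopes, the mean value theorem puts the zero of the interpolant at
\[
\ell+(s^*-\ell)\,\psi''(t_1)/\psi''(t_2)\quad\text{for some }t_1,t_2\in[\ell,\ell'].
\]
By \eqref{eq:psi} this is within $O(\lambda_k^2/\rho^*)=O(\eta)\lambda_k^2/\lambda_0$ of $s^*$. We have $\psi'(\ell)\le0\le\psi'(\ell')$, and these slopes differ by at least $2\delta^3\lambda_k\ge2\delta^7$. So errors of $\delta^8$ in them move the zero by $O(\delta^5)$. Since $\lambda_{k+1}=\max\{\delta^4,\lambda_k^2/(2\lambda_0)\}$, the total error is at most $\lambda_{k+1}$.

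At the end $|s_k-s^*|\le\delta^4$, so the rounded point $x$ is within $12\delta^4$ of $x^*$. By Lemma~\ref{lem:basic}(e) its residual is at most $12\delta^2$, and step 5 accepts it.
\end{proof}

\subsection{Reducing a Large Residual}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
We prove by induction on $m$ that the output is correct and that the expected cost is at most $Cmd(1+\log^3L/\log\gamma)$, for a large constant $C$. Since $m\ge m_0$, admissibility gives $\norm c+\gamma\le0.8m$.

If $\gamma\le\gamma_0$, all the targets have norm at most $0.85m$, and each call to $\mathtt{LocalSolve}$ starts with residual at most $\beta/2+\delta\le\beta$. Lemma~\ref{lem:local} gives both claims.

Let $\gamma>\gamma_0$, so that $m$ and $g$ are as large as we need. The round with parameter $g$ starts with residual at most $g$, and by its acceptance test it ends with residual at most $g^{3/4}$. The output therefore has residual at most $\gamma^{9/16}\le\gamma^{5/8}$.

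Next we check that the recursive calls are admissible. After test (a), $m_0\le|T|\le m/8$. We have $2\le\gamma'\le g$ and
\[
\norm{G_T(z)-c'}=p\norm{G_S(z)-\bar c}\le p\big(g+\tfrac12g^{3/4}\big),
\]
which is below $\gamma'$ with room for rounding $c'$. Also $\norm{c'-p\bar c}=O(\sqrt m)$ by test (a). Hence
\[
\norm{c'}+\gamma'\le p(\norm c+\gamma)+O(m^{3/4})\le\tfrac34|T|+pm^{7/8}+O(m^{3/4})\le\tfrac34|T|+|T|^{7/8}.
\]
The last step uses $|T|=pm+O(\sqrt m)$ and $p^{7/8}=\sqrt2\,p$.

Both quantities in test (a) have second moment at most $pm$, so the test rejects with probability at most $\frac18$. If it passes, then by induction the recursive call returns $x$ with $\norm{G_T(x)-c'}\le2g^{5/8}$, where the factor $2$ covers the rounding of $c'$. The hypotheses of Lemma~\ref{lem:sample} hold for $\bar c$. On the event of that lemma,
\[
\norm{G_S(x)-c}\le\tfrac12g^{3/4}+O(g^{5/8})\le\tfrac23g^{3/4},
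\]
and the trial is accepted. Each trial thus succeeds with probability at least $\frac12$, whatever happened before it, and the two rounds together take at most four trials in expectation.

Finally, $\gamma'\ge p\gamma^{3/4}$ gives $\log\gamma'\ge\frac23\log\gamma$. The induction hypothesis bounds the expected cost of each trial conditioned on the past. The expected total is therefore at most
\[
4\left[O(md)+C\,\frac m8\,d\left(1+\frac32\cdot\frac{\log^3L}{\log\gamma}\right)\right]\le Cmd\left(1+\frac{\log^3L}{\log\gamma}\right).\qedhere
\]
\end{proof}

\subsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A median of $n$ numbers can be selected in $O(n)$ time \cite{BFPRT}, so the first step costs $O(nd)$. Let $z$ be its result and $y$ any unit vector. For each coordinate $\ell$, at least half of the indices $i$ have $u_i(z)_\ell\,y_\ell\le0$. Hence
\[
2n-2\ip{G(z)}y\ge\sum_i\norm{u_i(z)-y}^2\ge\frac n2\sum_\ell y_\ell^2=\frac n2 ,
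\]
so $\norm{G(z)}\le\frac34n$. By Lemma~\ref{lem:reduce}, every call made by Algorithm 1 is then admissible, and the last returns $x$ with $\norm{G(x)}\le\delta$.

Both $x$ and the minimizer of $F$ have norm at most $28$, so $F(x)\le\min F+56\delta$ by convexity. Smoothing raises the objective by at most $n\delta$, and truncating the input changes it by at most $n\delta$. Dropping the last coordinate of $x$ increases no distance. The output therefore has cost at most
\[
f(x_*)+3n\delta+56\delta\le f(x_*)+\epsilon/4\le(1+\epsilon)f(x_*).
\]

The values of $\log\gamma$ in successive calls decrease geometrically and are at least $1$. So there are $O(\log\log n)$ calls, and $\sum1/\log\gamma=O(1)$. By Lemma~\ref{lem:reduce}, the expected number of operations is $O(nd(\log\log n+\log^3L))=O(nd\log^3L)$. Each takes $O(w\log w)$ bit operations.
\end{proof}

\section{Real Arithmetic without Rounding}\label{app:real}

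\begin{proof}[Proof of Theorem~\ref{thm:real}]
Run the same algorithm in exact arithmetic, normalizing the input by a division. Outside the linear solver no rounding is needed, and we omit the ceiling in Algorithm 1. The number $L$ and each power of two used in $\mathtt{LocalSolve}$ are found in $O(\log L)$ operations by repeated squaring. We show that the solver of Lemma~\ref{lem:linear} can be implemented in $O(Nk\sqrt L\log L)$ real operations. The proofs of Lemmas~\ref{lem:local} and~\ref{lem:reduce} and of Theorem~\ref{thm:main} then apply with $\sqrt L\log^3L$ in place of $\log^3L$.

As before, assume $N\ge k$. If $k\le\sqrt L$, form $\mi-\mb$ and use Gaussian elimination, at cost $O(Nk^2)=O(Nk\sqrt L)$. Otherwise tabulate the powers of two up to $2^{O(L)}$, at cost $O(L)=O(Nk)$, and use the doubling recursion.

At levels with $q\ge\sqrt L$, multiply by $\mU$ and $\mU^\top$ exactly. A level has $O(L/q)$ products, so together these levels cost $O(Nk\sqrt L)$.

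At levels with $q<\sqrt L$ we use packing, and extract bits by comparison and subtraction at $O(1)$ operations per bit. Rounding $\mU$ to $O(q)$ bits costs $O(Nkq)=O(Nk\sqrt L)$ once per level. To multiply by $\mU$, round the vector and form the integers $\sigma$ from the proof of Lemma~\ref{lem:linear}, with blocks of $\min\{N,\lceil L/q\rceil\}$ rows. Then read off all their digits. Multiply by $\mU^\top$ in the same way. The arithmetic for one product costs $O(N+Nkq/L)$, and rounding and reading digits cost $O(Nq)$. The $O(L/q)$ products of a level thus cost $O(NL+Nk)=O(Nk\sqrt L)$, since $k>\sqrt L$. There are $O(\log L)$ such levels.

If $N\le L^8$, use the base solver of Case 2, with its products computed as just described. It costs $O(\log L)$ times as much as one level. If $N>L^8$, use the base solver of Case 3 without rounding the $\pi_i$. It costs $O(Nk)$. The total is $O(Nk\sqrt L\log L)$.
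\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the input consist of $n/4$ copies of each of $\pm e_1$ and $\pm e_2$, where $e_1,\dots,e_d$ is the standard basis. For a unit vector $a$ and $\norm x\le1$, the calculation before \eqref{eq:growth} gives
\[
\norm{x-a}\ge1-\ip ax+\tfrac14\big(\norm x^2-\ip ax^2\big).
\]
Summing, $f(x)\ge n+n\norm x^2/8$ on the unit ball, while $f(0)=n$. By convexity, every $(1+\epsilon)$-approximation lies in the ball $\norm x\le3\sqrt\epsilon$.

Now change one zero coordinate of one point to $t=2^{-j}$, where $1\le j\le\frac14\log\frac1\epsilon$. This flips a single input bit, and $t\ge\epsilon^{1/4}\ge100n\sqrt\epsilon$. Call the new objective $\tilde f$. One unit vector in the gradient at $0$ has turned by the angle $\arctan t$, so $t/2\le\norm{\nabla\tilde f(0)}\le t$. On the ball of radius $\frac12$ the gradient is $2n$-Lipschitz, so one gradient step shows $\min\tilde f\le\tilde f(0)-t^2/(16n)$. By convexity, every $x$ with $\norm x\le3\sqrt\epsilon$ has
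\[
\tilde f(x)-\min\tilde f\ge\frac{t^2}{16n}-3t\sqrt\epsilon\ge\frac{t^2}{32n}>2n\epsilon\ge\epsilon\min\tilde f .
\]
The two inputs therefore have no valid answer in common. With the same random choices, the algorithm behaves identically on them unless it reads the flipped bit. So on the original input it reads that bit with probability at least $\frac13$. There are $n(d-1)\lfloor\frac14\log\frac1\epsilon\rfloor$ such bits, and linearity of expectation completes the proof.
\end{proof}

\end{document}
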